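\documentclass[11pt]{article}

\usepackage[letterpaper, text={6.5in, 9.0in}]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tod}{\stackrel{D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
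\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Sliced Inverse Regression in Canonical Form: A Short Proof of the
Exact Representation and Its Proportional Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{zeng2026} showed that, for normal predictors, the nonzero eigenvalues of
sliced inverse regression (SIR) are exactly those of a small matrix
$\Lambda + D\bB D$, where $\bB$ is matrix-variate Beta. On this representation
they built a limit theory for $p/n\to\gamma\in[0,1)$. We give a simpler proof
of the representation, and of the seven theorems derived from it, under the
same hypotheses. A single rotation of the sample, which exists because two
matrices have the same Gram matrix, reduces SIR to the regression of one
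Gaussian matrix on an independent one. The sums of squares of this regression
give the Beta distribution and the fluctuations of the eigenvalues. Its
coefficients give the limits of the directions. The proof needs no invariant
measures on subspaces or frames, no Davis--Kahan theorem, no bounds on extreme
singular values, and no Marchenko--Pastur law.

\bigskip\noindent
{\bf Keywords}: canonical form, Cochran's theorem, dimension reduction,
Gaussian orthogonal ensemble, matrix-variate Beta distribution.

\bigskip\noindent
{\bf MSC2020 subject classifications}: Primary 62H10, secondary 62H12, 62E20.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\tilde Y\in\bR$ be a response that depends on a predictor
$\tilde X\in\bR^p$ through $d$ linear combinations only, so that
\begin{align}
  \tilde Y \indep \tilde X \mid B^T\tilde X
\label{eq:model}
\end{align}
for some $B\in\bR^{p\times d}$. The {\em sliced inverse regression} (SIR) of
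\cite{li1991} estimates $\col(B)$ from observations $(y_i,x_i)$, $i\le n$,
which are sorted into $H$ slices according to their responses. Write $\bar x$
and $\hat\Sigma$ for the sample mean and covariance (with divisor $n$) of the
predictors. If slice $h$ has size $n_h$ and predictor mean $\bar x_h$, the
method diagonalizes
\begin{align*}
  \hat V = \hat\Sigma^{-1/2}
  \Bigl\{\sum_{h=1}^H \frac{n_h}{n}(\bar x_h-\bar x)(\bar x_h-\bar x)^T\Bigr\}
  \hat\Sigma^{-1/2}.
\end{align*}
The eigenvalues $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$ give Li's statistic
$T_d=n\sum_{k>d}\hat\lambda_k$ for testing the dimension. Orthonormal
eigenvectors $\hat\eta_k$ give the {\em SIR directions}
$\hat\beta_k=\hat\Sigma^{-1/2}\hat\eta_k$.

The central theorem of \cite{zeng2026} is a finite-sample representation of the
$\hat\lambda_k$ for normal predictors. From it they obtain the behavior of the
eigenvalues, of $T_d$ and of the directions when $p$ is proportional to $n$.
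The aim of this paper is to simplify the proof. All eight theorems below are
theirs and keep their numbering. None of their results is assumed.

\subsection{Earlier work}

\cite{li1991} studied SIR for fixed $p$, and \cite{lin2018} showed that it
loses consistency when $p/n$ has a positive limit. We know of no proof of the
exact limits other than that of \cite{zeng2026}. Their argument treats SIR as a
canonical correlation analysis, a connection discussed by \cite{chen1998}.
For two jointly normal sets of variables, \cite{lee1971} represented the sample
canonical correlations through independent matrices with standard
distributions, and \cite{fujikoshi2009} and \cite{fujikoshi2016} treated the
case in which one dimension grows with $n$. The case in which both grow is
studied by \cite{bao2019} and \cite{bykhovskaya2023}.

Our tools are classical. That the null distribution of canonical correlations
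is unchanged when one of the two Gaussian samples is held fixed goes back to
\cite{hotelling1936}; see also \cite{james1954}. We use this principle in
reverse, and as a coupling, to make the slice indicators Gaussian. An auxiliary
random rotation of the sample also appears in
\citet[Appendix~C]{bykhovskaya2023}. Reducing a cluster of eigenvalues to a
diagonal block is the method of \cite{anderson1963}, for which
\cite{eaton1991} gave a short derivation from Wielandt's inequality. The ratio
of chi-squared variables that we use for the directions is that of
\cite{hotelling1931}, which \cite{breiman1983} applied to least squares with a
Gaussian design.

\subsection{Overview of main results}

Section~\ref{sec:review} recalls the matrices of fixed size through which
\cite{zeng2026} study SIR. Section~\ref{sec:exact} contains the step that we
add, the canonical form in Proposition~\ref{prop:canon}. It rewrites the
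problem in terms of independent Gaussian matrices $E$ and $Z$, and the exact
representation (Theorem~\ref{thm:represent}) is then Cochran's theorem for the
regression of $E$ on $Z$.

The canonical form is an almost sure identity for the data, so it serves for
the later theorems as well. Sections~\ref{sec:values} and~\ref{sec:test} obtain
the eigenvalues and the test statistic from the sums of squares of this
regression. Section~\ref{sec:vectors} obtains the directions from its
coefficients. Table~\ref{tab:compare} lists what is replaced. The reduction to
standard coordinates, the use of Weyl's inequality, and the routine deductions
of the limit theorems from our three lemmas follow \cite{zeng2026}.
Section~\ref{sec:conclusion} closes with some remarks, and the supplementary
material gives the proofs in full.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Both rest on the rotation invariance of
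the normal distribution. Lemma numbers are those of \cite{zeng2026}.}
\label{tab:compare}
\begin{tabular}{p{1.1in}p{2.8in}p{2.0in}}
\toprule
 & \cite{zeng2026} & This paper\\
\midrule
Representation
 & Uniform random subspaces, Haar measure, uniqueness of the invariant law on
   the Stiefel manifold (Lemmas S2, S3(a), S4)
 & One comparison of Gram matrices, then Cochran's theorem\\[3pt]
Eigenvalues and tests
 & Expansion of a matrix square root, Fan's principle, block perturbation
   bounds, Davis--Kahan theorem (Lemmas S3(b)--(d), S5--S7)
 & An exact centering identity, the eigenvector equation, interlacing\\[3pt]
Directions
 & Extreme singular values, Marchenko--Pastur law (Lemma S8), and a seven-step
   argument
 & Back substitution and a ratio of chi-squared variables\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

In all limits $n\to\infty$, while $H$ and $d$ stay fixed. We put
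\begin{align*}
  q=H-1,\quad s=p-d,\quad t=q-d,\quad m=n-d-1,\quad
  \gamma_n=s/m,\quad \eps=\sqrt p/n .
\end{align*}
For a matrix $A$ of full column rank, $F_A=A(A^TA)^{-1/2}$, $P_A=F_AF_A^T$ and
$A^+=(A^TA)^{-1}A^T$. The norm $\|\cdot\|$ is the Frobenius norm, and $O_p$ and
$o_p$ refer to it. The eigenvalues $\lambda_k(\cdot)$ of a symmetric matrix are
listed in nonincreasing order, and $e_k$ is the $k$th coordinate vector. The
subscript $00$ marks the bottom-right $t\times t$ block of a $q\times q$
matrix.

A matrix is {\em standard normal} if its entries are iid $\cN(0,1)$. For
$r\le m$, the matrix-variate Beta law $\cB_r(s/2,(m-s)/2)$ is that of
$S^{-1/2}S_1S^{-1/2}$, where $S=S_1+S_2$ is a sum of independent Wishart
matrices $S_1\sim\cW_r(s,I_r)$ and $S_2\sim\cW_r(m-s,I_r)$. Finally, $\cG$ is a
$q\times q$ matrix from the Gaussian orthogonal ensemble (GOE). It is
symmetric, and the $\cG_{jk}\sim\cN(0,1+\delta_{jk})$, $j\le k$, are
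independent.

\section{Sliced Inverse Regression}
\label{sec:review}

This section fixes the setting. The following condition, Assumption~3 of
\cite{zeng2026}, is in force throughout the paper.

\begin{assumption}\label{ass:null}
The pairs $(y_i,x_i)$ are independent copies of $(\tilde Y,\tilde X)$, where
$\tilde X\sim\cN_p(\mu,\Sigma)$ with $\Sigma$ positive definite, and
\eqref{eq:model} holds with $B$ of rank $d$. The slices are nonempty and are
determined by $y_1,\dots,y_n$. The dimensions satisfy $d<H-1<p<n-1$ and
$H+d<n$.
\end{assumption}

In particular, $0<s<m$ and $q<m$. The case $d=0$ is allowed, with the
corresponding blocks empty.

\subsection{SIR as canonical correlation analysis}

Let $X$ have rows $x_i^T$ and let $\bar X$ have rows $(x_i-\bar x)^T$. Almost
surely $\bar X$ has rank $p$. Let $\bar G\in\bR^{n\times q}$ hold the centered
indicators of the first $q$ slices, and put
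\begin{align*}
  F=F_{\bar G},\qquad K=F^TP_{\bar X}F\in\bR^{q\times q}.
\end{align*}
The next proposition, part of Proposition~2 of \cite{zeng2026}, recovers SIR
from $K$.

\begin{prop}[Reduction to fixed size]\label{prop:cca}
The eigenvalues of $K$ are $\hat\lambda_1,\dots,\hat\lambda_q$, and
$\hat\lambda_k=0$ for $k>q$. There are corresponding orthonormal eigenvectors
$u_1,\dots,u_q$ of $K$ with
\begin{align}
  \hat\lambda_k^{1/2}\hat\beta_k=\sqrt n\,\bar X^+Fu_k .
\label{eq:beta}
\end{align}
\end{prop}

\subsection{Population and oracle quantities}

Let $\tilde Z_S=(B^T\Sigma B)^{-1/2}B^T(\tilde X-\mu)$, and let
$\mathfrak h(\tilde Y)\in\{1,\dots,H\}$ be the population slice label. Denote
the eigenvalues of $\var[\bE\{\tilde Z_S\mid\mathfrak h(\tilde Y)\}]$ by
$\rho_1^2\ge\cdots\ge\rho_d^2$ and orthonormal eigenvectors by $v_1,\dots,v_d$.
The population directions are $\beta_k=B(B^T\Sigma B)^{-1/2}v_k$. Population
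quantities that appear as limits are understood not to vary with $n$.

An oracle who knew $B$ would apply SIR to $X_S=XB$. With $\bar X_S=\bar XB$,
the oracle version of $K$ is
\begin{align*}
  A=F^TP_{\bar X_S}F=U\Lambda U^T,\qquad \Lambda=\diag(\ta_1,\dots,\ta_q),
\end{align*}
where $1\ge\ta_1\ge\cdots\ge\ta_q\ge0$ and the orthogonal matrix $U$ is a Borel
function of $A$. For $k>d$ we have $\ta_k=0$, and we set $\rho_k^2=0$. Put
$D=(I_q-\Lambda)^{1/2}$, and let $\hat v_k\in\bR^d$ be the $k$th oracle SIR
direction. The matrices $F$, $U$, $\Lambda$ and $D$ are measurable with respect
to $\cF=\sigma(X_S,y_1,\dots,y_n)$.

\section{An Exact Representation}
\label{sec:exact}

This section states the canonical form and the main theorem. After an affine
change of the predictors (Section~\ref{sec:reduce}), $X=(X_S,X_N)$ is standard
normal and the noise block $X_N\in\bR^{n\times s}$ is independent of $\cF$.

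The idea is as follows. The distribution of $X_N$ is the same in every
orthonormal basis of $\bR^n$ that is chosen without looking at $X_N$. We may
therefore give the slice indicators any coordinates that respect their inner
products with each other and with $X_S$. We choose Gaussian coordinates. Put
\begin{align*}
  \Theta=(\bar X_S^T\bar X_S)^{1/2},\qquad N=\Theta^{-1}\bar X_S^TFU,
  \qquad\text{so that}\qquad N^TN=U^TAU=\Lambda .
\end{align*}

\begin{prop}[Canonical form]\label{prop:canon}
Let $E\in\bR^{m\times q}$ be standard normal and independent of the data.
Almost surely $D$ is invertible, and there is a random orthogonal matrix $Q$
such that, in row blocks of sizes $1$, $d$ and $m$,
\begin{align}
  Q\bar X=\begin{pmatrix}0&0\\ \Theta&Z_0\\ 0&Z\end{pmatrix},
  \qquad
  QFU=\begin{pmatrix}0\\ N\\ F_ED\end{pmatrix}.
\label{eq:canon}
\end{align}
Here $Z_0$, $Z$ and $z=n^{-1/2}X_N^T1_n$ are standard normal, and
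$\cF,E,z,Z_0,Z$ are mutually independent.
\end{prop}

Projecting the second matrix in \eqref{eq:canon} on the columns of the first
gives the main theorem, with $\bB=F_E^TP_ZF_E$.

\begin{theorem}[Exact representation]\label{thm:represent}
Under Assumption~\ref{ass:null}, the $\cF$-measurable orthogonal matrix $U$
satisfies
\begin{align*}
  M:=U^TKU=\Lambda+D\bB D,
\end{align*}
where $\bB\sim\cB_q(s/2,(m-s)/2)$ is independent of $\cF$. The eigenvalues of
$M$ are $\hat\lambda_1,\dots,\hat\lambda_q$.
\end{theorem}

Since $\bB=D^{-1}(M-\Lambda)D^{-1}$ is a function of the data, the theorem
holds on the original probability space. The matrix $E$ is used only in the
proof.

\section{SIR Eigenvalues}
\label{sec:values}

This section turns to limits. The matrix $\bB$ is within $O_p(\eps)$ of
$\gamma_nI_q$, so $M$ is nearly diagonal.

\begin{theorem}[First-order behavior]\label{thm:values1}
Under Assumption~\ref{ass:null},
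\begin{align*}
  \hat\lambda_k=\gamma_n+(1-\gamma_n)\ta_k+O_p(\sqrt p/n),\qquad k\le q .
\end{align*}
If $p/n\to\gamma\in[0,1)$ and $\ta_k\toP\rho_k^2$, then
$\hat\lambda_k\toP\ell_k:=\rho_k^2+\gamma(1-\rho_k^2)$, which equals $\gamma$
for $d<k\le q$.
\end{theorem}

At the next order, each separated group of eigenvalues is determined by its own
diagonal block of $M$. One lemma therefore covers both the null and the signal
eigenvalues. The two groups are kept apart by the following condition, which is
void when $d=0$.

\begin{assumption}\label{ass:signal}
$\bP(\ta_d\ge\underline a)\to1$ for some constant $\underline a>0$.
\end{assumption}

\begin{theorem}[Fluctuations]\label{thm:values2}
Let Assumptions~\ref{ass:null} and~\ref{ass:signal} hold, with $p\to\infty$ and
$p/n\to\gamma\in[0,1)$.
\begin{enumerate}
\item[(a)] For $j\le t$,
\begin{align*}
  \frac n{\sqrt p}(\hat\lambda_{d+j}-\gamma_n)
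  \tod\sqrt{1-\gamma}\,\lambda_j(\cG_{00}).
\end{align*}
\item[(b)] If also $\ta_k\toP\rho_k^2$ for all $k\le d$ and
$\rho_1^2>\cdots>\rho_d^2>0$, then for $k\le d$,
\begin{align*}
  \frac n{\sqrt p}\{\hat\lambda_k-\gamma_n-(1-\gamma_n)\ta_k\}
  \tod\sqrt{1-\gamma}\,(1-\rho_k^2)\,\cG_{kk}.
\end{align*}
\item[(c)] These limits hold jointly with each other and with the limit of any
$\cF$-measurable sequence $\Xi_n\tod\Xi$, and $\cG$ is independent of $\Xi$.
\end{enumerate}
\end{theorem}

\section{Sequential Test for the Structural Dimension}
\label{sec:test}

Li's statistic is $n$ times the sum of the null eigenvalues, so it is governed
by $T_d^*=n\tr(\bB_{00})$. The first theorem of this section concerns finite
samples and the second concerns the limit.

\begin{theorem}[The exact test]\label{thm:Td}
Let Assumption~\ref{ass:null} hold.
\begin{enumerate}
\item[(a)] $T_d^*/n$ is the trace of a $\cB_t(s/2,(m-s)/2)$ matrix independent
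of $\cF$. Almost surely $T_d\le T_d^*$, and the two are equal if $d=0$.
\item[(b)] $\bE(T_d^*)=nts/m$ and
$\var(T_d^*)=2n^2ts(m-s)(m-t)/\{m^2(m+2)(m-1)\}$.
\item[(c)] $T_d$ exceeds the upper-$\alpha$ quantile of $T_d^*$ with
probability at most $\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The corrected test]\label{thm:test}
Let Assumptions~\ref{ass:null} and~\ref{ass:signal} hold, with $p\to\infty$ and
$p/n\to\gamma\in[0,1)$. Put $f_j=(p-j)(q-j)$.
\begin{enumerate}
\item[(a)] $0\le T_d^*-T_d=O_p(p/n)$ and
$(T_d-f_d)/\sqrt{2f_d(1-p/n)}\tod\cN(0,1)$.
\item[(b)] If $j<d$, then $(T_j-f_j)/\sqrt{2f_j(1-p/n)}\toP\infty$.
\end{enumerate}
\end{theorem}

\section{SIR Directions}
\label{sec:vectors}

By \eqref{eq:beta}, the directions are least squares coefficients. The design
in \eqref{eq:canon} is block triangular, so they can be found by back
substitution. Throughout this section, Assumption~\ref{ass:null} holds,
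$p/n\to\gamma\in[0,1)$, and $\ta_k\toP\rho_k^2$ for all $k\le d$. When
$\rho_k^2>0$, define $\kappa_k>0$, $\tau_k\ge0$ and $\varphi_k$ by
\begin{align*}
  \kappa_k^2=\frac{\rho_k^2}{\ell_k},\qquad
  \tau_k^2=\frac{\gamma(1-\rho_k^2)}{(1-\gamma)\ell_k},\qquad
  \varphi_k=\frac{\kappa_k^2}{\kappa_k^2+\tau_k^2}
  =\frac{(1-\gamma)\rho_k^2}{(1-\gamma)\rho_k^2+\gamma(1-\rho_k^2)} .
\end{align*}
Put $\Psi_1=\diag(\kappa_1,\dots,\kappa_d)$,
$\Psi_2=\diag(\tau_1,\dots,\tau_d)$ and
$\hat\beta_{1:d}=(\hat\beta_1,\dots,\hat\beta_d)$, and define $\beta_{1:d}$
likewise. Signs are fixed by $\hat\beta_k^T\Sigma\beta_k\ge0$.

\begin{theorem}[Alignment]\label{thm:align}
If $\rho_1^2>\cdots>\rho_d^2>0$ and $(B^T\Sigma B)^{1/2}\hat v_k\toP v_k$ up to
sign for $k\le d$, then
\begin{align*}
  \hat\beta_{1:d}^T\Sigma\beta_{1:d}\toP\Psi_1,\qquad
  \hat\beta_{1:d}^T\Sigma\hat\beta_{1:d}\toP\Psi_1^2+\Psi_2^2 .
\end{align*}
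\end{theorem}

The next theorem needs no condition on the oracle directions. Following
\cite{li1991}, the accuracy of a matrix $b\in\bR^{p\times r}$ of rank $r$ is
measured by
\begin{align*}
  R^2(b)=r^{-1}\tr\{(b^T\Sigma b)^{-1}b^T\Sigma B(B^T\Sigma B)^{-1}B^T\Sigma b\}.
\end{align*}

\begin{theorem}[Accuracy]\label{thm:accuracy}
(a) If $\rho_k^2$ is positive and differs from every $\rho_j^2$ with $j\ne k$,
then $R^2(\hat\beta_k)\toP\varphi_k$.
(b) If $\rho_1^2>\cdots>\rho_d^2>0$, then
$R^2(\hat\beta_{1:d})\toP d^{-1}\sum_{k\le d}\varphi_k$.
\end{theorem}

For the last theorem, let $(y_0,x_0)$ be a further independent observation, and
put $w_S=\beta_{1:d}^T(x_0-\mu)\sim\cN_d(0,I_d)$. As in \cite{zeng2026}, the
law of $(w_S,y_0)$, which appears in the limit, does not vary with $n$.

\begin{theorem}[New data]\label{thm:pred}
Let the conditions of Theorem~\ref{thm:align} hold, and let
$w_N\sim\cN_d(0,I_d)$ be independent of $(w_S,y_0)$.
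\begin{enumerate}
\item[(a)] $(\hat\beta_{1:d}^T(x_0-\bar x),\,w_S,\,y_0)
\tod(\Psi_1w_S+\Psi_2w_N,\,w_S,\,y_0)$.
\item[(b)] For $k\le d$,
$\hat\beta_k^T(x_0-\bar x)-\beta_k^T(x_0-\mu)\tod
\cN(0,(1-\kappa_k)^2+\tau_k^2)$. This variance is zero exactly when $\gamma=0$.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}
\label{sec:conclusion}

The original proof conditions on the slices and studies a random subspace
against a fixed frame. Here the frame is given Gaussian coordinates, so the
Wishart matrices that define the Beta distribution are present from the start.
The saving is largest for the directions. The constant $\gamma/(1-\gamma)$,
obtained by \cite{zeng2026} from a moment of the Marchenko--Pastur law, is the
limit of $\chi^2_{p-d}/\chi^2_{n-p}$. No spectrum of a matrix of growing size
is ever estimated.

Like the original argument, ours depends on the exact rotation invariance of
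the noise predictors. It does not address the questions raised by
\cite{zeng2026} about nonnormal predictors and about $p\ge n$.

\clearpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thefact}{S\arabic{fact}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}

\begin{center}
{\LARGE Supplementary Material}
\end{center}

The proof of Theorem~\ref{thm:represent} is complete at the end of
Section~\ref{sec:proofs3}. The remaining sections prove
Theorems~\ref{thm:values1}--\ref{thm:pred}.

\section{Auxiliary Facts}

Besides the law of large numbers, the central limit theorem and the usual rules
for convergence in distribution, we use two textbook facts. The second is not
needed for Theorem~\ref{thm:represent}.

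\begin{fact}[Rotation invariance and Cochran's theorem]\label{fact:rot}
Let $E\in\bR^{m\times r}$ be standard normal and independent of a
$\sigma$-field $\cH$. If $Q$ is an $\cH$-measurable orthogonal matrix, then
$QE$ is standard normal and independent of $\cH$. Hence, if $P$ is an
$\cH$-measurable orthogonal projection of rank $s$, then
$E^TPE\sim\cW_r(s,I_r)$ and $E^T(I_m-P)E\sim\cW_r(m-s,I_r)$ are independent.
\end{fact}

\begin{fact}[Weyl's inequality and interlacing, Section~4.3 of
\cite{horn2013}]\label{fact:weyl}
Symmetric matrices of the same size satisfy
$|\lambda_k(M)-\lambda_k(M')|\le\|M-M'\|$. If $M$ is $q\times q$, then
$\lambda_{d+j}(M)\le\lambda_j(M_{00})$ for $j\le t$.
\end{fact}

\section{Reduction to Standard Coordinates}
\label{sec:reduce}

Complete $F_{\Sigma^{1/2}B}$ to a $p\times p$ orthogonal matrix $L$. Replace
each $x_i$ by $L^T\Sigma^{-1/2}(x_i-\mu)$ and each direction $b$ by
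$L^T\Sigma^{1/2}b$. The first $d$ coordinates of $\tilde X$ become
$\tilde Z_S$, and we now write $X_S$ for the first $d$ columns of $X$. This
changes neither $\cF$ nor the column spaces of $\bar X$ and $\bar X_S$, so $K$
and $A$ are unchanged. It preserves $b^T(x-\bar x)$ and turns $\Sigma$-inner
products into Euclidean ones. By \eqref{eq:beta}, whose proof does not use this
section, it carries the SIR directions to those of the new data. Likewise,
$\hat v_k$ becomes $(B^T\Sigma B)^{1/2}\hat v_k$.

We may thus take
\begin{align*}
  \mu=0,\qquad \Sigma=I_p,\qquad B=(I_d,0)^T,\qquad \beta_k=(v_k^T,0)^T .
\end{align*}
Subscripts $S$ and $N$ denote the first $d$ and the last $s$ predictor
coordinates. Now $\tilde X_N\indep\tilde X_S$, and
$\tilde X_N\indep\tilde Y\mid\tilde X_S$ by \eqref{eq:model}. So
$\tilde X_N\indep(\tilde X_S,\tilde Y)$, and $X_N$ is independent of $\cF$.

\section{Proofs for Section~\ref{sec:review}}

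\begin{proof}[Proof of Proposition~\ref{prop:cca}]
The projection $FF^T$ replaces each row of $\bar X$ by its slice mean. With
$\Phi=F_{\bar X}^TF\in\bR^{p\times q}$, this gives $\hat V=\Phi\Phi^T$, while
$K=\Phi^T\Phi$. The singular value decomposition of $\Phi$ yields the claim on
the eigenvalues, and orthonormal eigenvectors $u_k$ with
$\Phi u_k=\hat\lambda_k^{1/2}\hat\eta_k$. Multiply by
$\hat\Sigma^{-1/2}=\sqrt n(\bar X^T\bar X)^{-1/2}$ to get \eqref{eq:beta}.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}
\label{sec:proofs3}

\begin{proof}[Proof of Proposition~\ref{prop:canon}]
Since $\Theta N=\bar X_S^TFU$ and $N^TN+D^2=I_q$, the matrices
\begin{align*}
  \Gamma_1=\bigl(n^{-1/2}1_n,\ \bar X_S,\ FU\bigr),\qquad
  \Gamma_2=\begin{pmatrix}1&0&0\\ 0&\Theta&N\\ 0&0&F_ED\end{pmatrix}
\end{align*}
satisfy $\Gamma_1^T\Gamma_1=\Gamma_2^T\Gamma_2$, and both have $n$ rows. For
each of the finitely many ways to slice the sample, the $H$ indicators and the
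$d$ Gaussian columns of $X_S$ are almost surely linearly independent, because
$H+d<n$. So $\Gamma_1$ and $\Gamma_2$ have full column rank, and $D$ is
invertible.

Complete $F_{\Gamma_i}$ to an orthogonal matrix $Q_i$ by Gram--Schmidt, and put
$Q=Q_2Q_1^T$. Then $Q\Gamma_1=\Gamma_2$, and $Q$ is measurable with respect to
$(\cF,E)$. By Fact~\ref{fact:rot}, $QX_N$ is standard normal and independent of
$(\cF,E)$. Since $Q1_n=\sqrt n\,e_1$, its first row is $z^T$, and centering
$X_N$ only replaces this row by zero. Call the other two row blocks $Z_0$ and
$Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:represent}]
Because $\Theta$ is invertible, \eqref{eq:canon} shows that
$P_{Q\bar X}=\diag(0,I_d,P_Z)$. Therefore
\begin{align*}
  U^TKU=(QFU)^TP_{Q\bar X}(QFU)=N^TN+DF_E^TP_ZF_ED=\Lambda+D\bB D,
\end{align*}
where
\begin{align}
  \bB=F_E^TP_ZF_E=S^{-1/2}S_1S^{-1/2},\qquad S=E^TE,\qquad S_1=E^TP_ZE .
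\label{eq:B}
\end{align}
By Fact~\ref{fact:rot}, $S_1$ and $S_2=S-S_1$ are independent Wishart matrices
with $s$ and $m-s$ degrees of freedom, so $\bB\sim\cB_q(s/2,(m-s)/2)$. As a
function of $(E,Z)$, it is independent of $\cF$. Proposition~\ref{prop:cca}
identifies the eigenvalues.
\end{proof}

\section{Proofs for Section~\ref{sec:values}}

\begin{lemma}[Fluctuation of $\bB$]\label{lem:clt}
The matrix $\bG_n=(\bB-\gamma_nI_q)/\eps$ is $O_p(1)$. If $p\to\infty$ and
$p/n\to\gamma\in[0,1)$, then $\bG_n\tod\sqrt{1-\gamma}\,\cG$.
\end{lemma}

\begin{proof}
Let $G_1=(S_1-sI_q)/\sqrt s$ and $G_2=\{S_2-(m-s)I_q\}/\sqrt{m-s}$. Since
$S_1-\gamma_nS=(1-\gamma_n)S_1-\gamma_nS_2$ and
$(1-\gamma_n)s=\gamma_n(m-s)$, \eqref{eq:B} gives the exact identity
\begin{align*}
  \bG_n=\sqrt{s/p}\;(S/n)^{-1/2}
  \bigl\{(1-\gamma_n)G_1-\sqrt{\gamma_n(1-\gamma_n)}\,G_2\bigr\}(S/n)^{-1/2}.
\end{align*}
Here $S/n\toP I_q$, and the entries of $G_1$ and $G_2$ have mean zero and
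variance at most $2$. This proves the first claim. For the second, $s$ and
$m-s$ diverge, so $G_1$ and $G_2$ converge to independent GOE matrices by the
central limit theorem. Finally, $(1-\gamma)^2+\gamma(1-\gamma)=1-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values1}]
By Theorem~\ref{thm:represent},
\begin{align}
  M=M^*+\eps D\bG_nD,\qquad M^*=\gamma_nI_q+(1-\gamma_n)\Lambda .
\label{eq:M}
\end{align}
The matrix $M^*$ is diagonal with nonincreasing entries, and $D\bG_nD=O_p(1)$
by Lemma~\ref{lem:clt}. Weyl's inequality gives the expansion. The limit
follows because $\eps\le n^{-1/2}$.
\end{proof}

Put $W=U^T(u_1,\dots,u_q)$ and
$\hat\Lambda=\diag(\hat\lambda_1,\dots,\hat\lambda_q)$, so that $W$ is
orthogonal and $M=W\hat\Lambda W^T$. Call a set $J\subset\{1,\dots,q\}$
{\em isolated} if there is a constant $c>0$ such that, with probability tending
to one, $|\ta_j-\ta_k|\ge c$ for all $j\in J$ and $k\notin J$.

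\begin{lemma}[Isolated blocks]\label{lem:block}
Let $p/n\to\gamma\in[0,1)$ and let $J$ be isolated. Then the block $W_{JJ}$ is
within $O_p(\eps^2)$ of an orthogonal matrix, and the ordered eigenvalues of
$M_{JJ}$ are $\hat\lambda_j+O_p(\eps^2)$, $j\in J$.
\end{lemma}

\begin{proof}
Both $M$ and $\hat\Lambda$ equal $M^*+O_p(\eps)$. So the eigenvector equation
$MW=W\hat\Lambda$ gives $M^*W-WM^*=O_p(\eps)$, that is,
\begin{align*}
  (1-\gamma_n)(\ta_j-\ta_k)W_{jk}=O_p(\eps).
\end{align*}
Thus $W_{jk}=O_p(\eps)$ for $j\in J$ and $k\notin J$. The $JJ$ blocks of
$I_q=WW^T$ and $M=W\hat\Lambda W^T$ now read
\begin{align*}
  I=W_{JJ}W_{JJ}^T+O_p(\eps^2),\qquad
  M_{JJ}=W_{JJ}\hat\Lambda_{JJ}W_{JJ}^T+O_p(\eps^2).
\end{align*}
By the first relation, the singular values of $W_{JJ}$ are $1+O_p(\eps^2)$.
Replacing them by $1$ gives the required orthogonal matrix. Substitute it for
$W_{JJ}$ in the second relation and apply Weyl's inequality.
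\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values2}]
The set $\{d+1,\dots,q\}$ is isolated by Assumption~\ref{ass:signal}. Under the
conditions of (b), so is $\{k\}$ for each $k\le d$. Lemma~\ref{lem:block} and
\eqref{eq:M} give, respectively,
\begin{align}
  \hat\lambda_{d+j}
  &=\gamma_n+\eps\lambda_j\{(\bG_n)_{00}\}+O_p(\eps^2),
  \label{eq:null}\\
  \hat\lambda_k
  &=\gamma_n+(1-\gamma_n)\ta_k+\eps(1-\ta_k)(\bG_n)_{kk}+O_p(\eps^2).\notag
\end{align}
Since $\bG_n$ is independent of $\cF$, Lemma~\ref{lem:clt} gives
$(\bG_n,\Xi_n)\tod(\sqrt{1-\gamma}\,\cG,\Xi)$ with independent components. All
three parts follow by continuous mapping and Slutsky's theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:test}}

\begin{proof}[Proof of Theorem~\ref{thm:Td}]
Since $M_{00}=\bB_{00}$, interlacing gives $T_d\le T_d^*$, and hence (c). If
$d=0$, both sides equal $n\tr(M)$.

The argument after \eqref{eq:B} shows that
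$F_E^TP_ZF_E\sim\cB_r(s/2,(m-s)/2)$ when $E$ has any number $r\le m$ of
columns. Rotate the columns of $F_E$ onto any $r$ coordinate vectors and apply
Fact~\ref{fact:rot} to $Z$. This shows that every $r\times r$ principal
submatrix of $P_Z$ has this law. Taking $r=q$ and then $r=t$ identifies the law
of $\bB_{00}$ and completes (a).

Part (b) is computed as in \cite{zeng2026}. By the case $r=1$, the diagonal
entries of $P_Z$ are Beta variables with mean $s/m$ and variance
$\sigma^2=2s(m-s)/\{m^2(m+2)\}$. They are exchangeable and sum to $s$, so their
covariances are $-\sigma^2/(m-1)$. A sum of $t$ of them therefore has mean
$ts/m$ and variance $t\sigma^2(m-t)/(m-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We have $n\gamma_n=p+O(1)$ and $f_j=(q-j)p+O(1)$. Summing \eqref{eq:null} gives
\begin{align*}
  T_d=T_d^*+O_p(p/n),\qquad T_d^*=f_d+\sqrt p\,\tr\{(\bG_n)_{00}\}+O(1).
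\end{align*}
By Lemma~\ref{lem:clt}, the trace converges in distribution to
$\cN(0,2t(1-\gamma))$. With Theorem~\ref{thm:Td}(a), this proves (a). For
$j<d$, Theorem~\ref{thm:values1} gives
$T_j-f_j\ge n(1-\gamma_n)\ta_d+O_p(\sqrt p)$. Part (b) follows from
Assumption~\ref{ass:signal}, since $n/\sqrt p\to\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:vectors}}

\begin{lemma}[Least squares coefficients]\label{lem:ls}
Let $C=\sqrt n\,\bar X^+FU\in\bR^{p\times q}$. If $p/n\to\gamma\in[0,1)$, then
\begin{align*}
  C_S=N+o_p(1),\qquad
  C_N^TC_N=\frac{\gamma}{1-\gamma}D^2+o_p(1),\qquad
  \bar x^TC=o_p(1).
\end{align*}
\end{lemma}

\begin{proof}
Back substitution in the least squares problem \eqref{eq:canon} gives
\begin{align*}
  C_N=Z^+E\,(S/n)^{-1/2}D,\qquad C_S=\Theta^{-1}(\sqrt n\,N-Z_0C_N).
\end{align*}
Fix a unit vector $a\in\bR^q$. Given $Z$, the vector $Z^+Ea$ is
$\cN_s(0,(Z^TZ)^{-1})$. So, with $g\sim\cN_s(0,I_s)$ independent of $Z$,
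\begin{align*}
  \|Z^+Ea\|^2\eqd g^T(Z^TZ)^{-1}g\eqd\|g\|^2\,\{(Z^TZ)^{-1}\}_{11}
  \eqd\frac{\chi^2_s}{\chi^2_{m-s+1}}\toP\frac{\gamma}{1-\gamma}.
\end{align*}
The second step rotates $g$ onto the first axis and applies Fact~\ref{fact:rot}
to $Z^T$. The third uses that $1/\{(Z^TZ)^{-1}\}_{11}$ is the residual sum of
squares of the first column of $Z$ on the other $s-1$ columns. The limit holds
whether or not $s$ diverges, because $\var(\chi^2_r/m)\le2/m$ for $r\le m$.
By polarization, $(Z^+E)^TZ^+E\toP\gamma(1-\gamma)^{-1}I_q$. Since
$S/n\toP I_q$, the second claim follows.

In particular $C_N=O_p(1)$. It is a function of $(\cF,E,Z)$, hence independent
of $(z,Z_0)$. Given $C_N$, each entry of $Z_0C_N$ and of $z^TC_N$ is centered
normal with variance at most $\|C_N\|^2$, so these matrices of fixed size are
$O_p(1)$. The first claim now follows from $\Theta/\sqrt n\toP I_d$ and
$\|N\|^2\le d$. The third follows from
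$\bar x^TC=\bar x_S^TC_S+n^{-1/2}z^TC_N$ and $\bar x_S\toP0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:align} and~\ref{thm:accuracy}]
Suppose that $\rho_k^2$ is positive and simple. Then $\{k\}$ is isolated, so
$We_k=\pm e_k+o_p(1)$ by Lemma~\ref{lem:block}, where the sign may be random.
By \eqref{eq:beta}, Theorem~\ref{thm:values1} and $C=O_p(1)$,
\begin{align}
  \hat\beta_k=\hat\lambda_k^{-1/2}CWe_k=\pm\ell_k^{-1/2}Ce_k+o_p(1).
\label{eq:dir}
\end{align}
Recall that $N^TN=\Lambda$ and $D^2=I_q-\Lambda$. For any two such indices $j$
and $k$, possibly equal, Lemma~\ref{lem:ls} gives
\begin{align}
  \hat\beta_{j,S}^T\hat\beta_{k,S}\toP\kappa_k^2\delta_{jk},\qquad
  \hat\beta_{j,N}^T\hat\beta_{k,N}\toP\tau_k^2\delta_{jk}.
\label{eq:gram}
\end{align}
In standard coordinates,
$R^2(b)=r^{-1}\tr\{(b_S^Tb_S+b_N^Tb_N)^{-1}b_S^Tb_S\}$. Hence \eqref{eq:gram}
proves Theorem~\ref{thm:accuracy} and the second limit in
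Theorem~\ref{thm:align}.

For the first limit, $\ta_k$ is positive and simple with probability tending to
one. On this event, the computation leading to \eqref{eq:beta}, applied to
$X_S$, gives
\begin{align*}
  \pm\ta_k^{1/2}\hat v_k=\sqrt n\,\bar X_S^+FUe_k
  =\sqrt n\,\Theta^{-1}Ne_k=Ne_k+o_p(1).
\end{align*}
By \eqref{eq:dir}, Lemma~\ref{lem:ls} and the hypothesis on $\hat v_k$, we get
$\hat\beta_{k,S}=\pm\kappa_kv_k+o_p(1)$. The sign convention then forces
$\hat\beta_{k,S}\toP\kappa_kv_k$. Thus
$\hat\beta_k^T\beta_j=\hat\beta_{k,S}^Tv_j\toP\kappa_k\delta_{jk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
We have just shown that $\hat\beta_{k,S}\toP\kappa_kv_k$. The first equality in
\eqref{eq:dir} and Lemma~\ref{lem:ls} give $\hat\beta_k^T\bar x\toP0$. Hence
\begin{align*}
  \hat\beta_{1:d}^T(x_0-\bar x)=\Psi_1w_S+\hat\beta_{1:d,N}^Tx_{0,N}+o_p(1).
\end{align*}
Given the sample and $(w_S,y_0)$, the middle term is centered normal with
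covariance $\hat\beta_{1:d,N}^T\hat\beta_{1:d,N}$, which tends to $\Psi_2^2$ in
probability by \eqref{eq:gram}. This proves (a). Subtracting the $k$th
coordinate of $w_S$ gives the limit in (b).

If $\gamma=0$, then $\kappa_k=1$ and $\tau_k=0$. If $\gamma>0$, then
$\tau_k>0$, because $\rho_k^2=1$ would make the standard normal variable
$v_k^T\tilde Z_S$ a function of the finitely valued $\mathfrak h(\tilde Y)$.
\end{proof}

\end{document}
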